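# EXACT THRESHOLD FACTORS WITH STARTING PROCEDURES, AND HIGH ORDER MONOTONE MULTISTEP METHODS FOR LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold factor of a general linear method gives the largest timestep for which one step from arbitrary data is monotone on linear autonomous problems. We determine the corresponding threshold when the method is combined with a finite, possibly implicit, starting procedure and the solution is required to stay bounded by its initial value. The answer is a condition on the characteristic roots. It holds for strictly zero-stable methods under a nondegeneracy assumption that is automatic for Runge–Kutta and linear multistep methods in lowest terms. In this setting high order does not reduce the supremum of attainable timesteps. For every order $p\ge2$, explicit linear multistep methods with at most $p+1$ steps come arbitrarily close to the forward Euler timestep, and implicit ones with at most $p$ steps exceed any given multiple of it. With more steps, the same timesteps can be reached from arbitrary starting values, if monotonicity is measured over a longer fixed window. The lengths of the starting procedure and of the window are independent of the problem, but are not estimated.

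## 1. Introduction

We study time discretizations of the linear autonomous initial value problem

$$
u'=Lu,\qquad u(0)=u_0,\tag{1}
$$

where $L\in\mathbb R^{m\times m}$. A convex functional $\|\cdot\|:\mathbb R^m\to\mathbb R$ is given, such as a norm, the total variation or the largest component. We assume that a forward Euler step of some length $\Delta t_{\rm FE}>0$ does not increase it:

$$
\|u+\Delta t_{\rm FE}Lu\|\le\|u\|\qquad\text{for all }u\in\mathbb R^m.\tag{2}
$$

The classical theory asks that a $k$-step method satisfy

$$
\|u_n\|\le\max\{\|u_{n-1}\|,\dots,\|u_{n-k}\|\}\tag{3}
$$

for all vectors $u_{n-1},\dots,u_{n-k}$. By the work of Spijker [17], the sharp restriction is $\Delta t\le R\,\Delta t_{\rm FE}$, where the *threshold factor* $R$ is a radius of absolute monotonicity. Kraaijevanger [11] optimized $R$ over one-step methods, and Lenferink [12, 13] over linear multistep methods. Ketcheson [10] solved the problem for explicit general linear methods by linear programming, and proved that $R\le s$ for methods with $s$ stages. See also [16].

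According to these results, accuracy is expensive. An explicit linear multistep method of order $p$ with $k\ge\max\{p,2\}$ steps has $R\le(k-p)/(k-1)$ [12]. In [10, Table 3], order ten requires 22 steps for $R>0$, and fifty steps give only $R=0.218$. Implicit linear multistep methods of order $p\ge2$ have $R\le2$ [13], and $R=\infty$ is possible only at first order [4, 17].

In a computation, however, the vectors on the right of (3) have themselves been produced by the method. Two other requirements are therefore natural. The first is

$$
\|u_n\|\le\|u_0\|\qquad\text{for all }n\ge0,\tag{4}
$$

when a suitable starting procedure is used. The second is

$$
\|u_n\|\le\max\{\|u_{n-1}\|,\dots,\|u_{n-K}\|\}\qquad\text{for all }n\ge K,\tag{5}
$$

for arbitrary starting values and a fixed window $K\ge k$.

The idea of analyzing monotonicity together with the starting procedure is due to Hundsdorfer, Ruuth and Spiteri [8]. For nonlinear problems it has led to sharp criteria [6, 18] and to exact step size coefficients for classical methods [14]. In that theory the barrier 2 for implicit multistep methods persists [7]. For linear problems, Ait-Haddou [1] recently showed that second order rational functions with one pole of multiplicity $s\ge6$ can have $R>2s$, so that more than two forward Euler steps per linear solve are possible.

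Here we determine the sharp threshold $R^*$ for (4) on linear autonomous problems, and then optimize it. Starting procedures may have any finite length and may be implicit. The results are as follows.

- For every regular method (Definition 1), $R^*$ is given by a condition on the characteristic roots over a family of concentric disks (Theorem 1). It is always positive. It is infinite for a classical second order method, and finite at all higher orders.
- At every order $p\ge2$, the supremum of $R^*$ over regular explicit $s$-stage methods is $s$, and $p+1$ steps suffice. Over implicit linear multistep methods the supremum is infinite, and $p$ steps suffice (Theorem 2).
- If the number of steps is unrestricted, the same timesteps are attainable for (5), with no starting procedure (Theorem 3).
- A regular linear multistep method of order at least two can be slightly modified, without loss of order, so that $R^*$ comes arbitrarily close to the limit set by its stability region (Theorem 4).

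Two earlier ideas are important here. One proof of $R\le s$ in [10] observes that a monotone method is stable on a disk, and then uses a theorem of Jeltsch and Nevanlinna [9]. Those authors also constructed high order explicit multistep methods with nearly maximal stability disks. Theorem 1 identifies what must be added to the disk condition to recover monotonicity. The second idea is that high powers of a polynomial can have positive coefficients even when the polynomial does not. This was characterized by De Angelis [5]; see also [3, 15]. We use his theorem, and adapt its saddle point proof to recurrences.

Section 2 contains the characterization of $R^*$, and Section 3 the construction of methods. Limitations are discussed in Section 4.

## 2. Threshold factors for general linear methods with starting procedures

2.1. **General linear methods.** We consider methods that reduce, on problem (1), to a recurrence

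$$
\sum_{i=0}^k\varphi_i(\Delta tL)\,u_{n-i}=0,\tag{6}
$$

where the $\varphi_i$ are real polynomials and $\varphi_0(0)\ne0$. As in [10], the method is *explicit with $s$ stages* if $\varphi_0$ is constant and every $\varphi_i$ has degree at most $s$. It is a linear multistep method if every $\varphi_i$ has degree at most one. Runge–Kutta methods have $k=1$.

The characteristic polynomial is

$$
\Phi(\zeta,z)=\sum_{i=0}^k\varphi_i(z)\zeta^{k-i}.
$$

The method has order (at least) $p$ if $\Phi(e^z,z)=O(z^{p+1})$, and we always assume $p\ge1$. For linear multistep methods this is the usual order. For other methods it is the order on linear problems.

Let $\varrho(z)$ be the largest modulus of a root of $\Phi(\cdot,z)$, with $\varrho(z)=\infty$ if $\varphi_0(z)=0$. Roots of modulus $\varrho(z)$ are called *dominant*.

**Definition 1.** The method is *strictly zero-stable* if $1$ is a simple root of $\Phi(\cdot,0)$ and all other roots lie in $|\zeta|<1$. It is *regular* if, in addition, $\Phi$ is irreducible in $\mathbb C[\zeta,z]$ and $\nabla\Phi\neq0$ at every zero of $\Phi$ with $\zeta\ne0$ and $z<0$.

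If $\Phi$ has degree one in either variable, the two additional conditions hold once common factors have been cancelled. Thus all Runge–Kutta methods, and all strictly zero-stable linear multistep methods, are regular when written in lowest terms.

For a strictly zero-stable method and small $z$, the only dominant root is the principal root $\lambda(z)=e^z+O(z^{p+1})$.

Suppose that $\sum_i\varphi_i(z)Y_{n-i}(z)=0$ for $n\ge k$. Then $\sum_nY_n\zeta^{-n-1}=A/\Phi$, and hence

$$
Y_n(z)=\frac1{2\pi i}\oint\frac{A(\zeta,z)}{\Phi(\zeta,z)}\,\zeta^n\,d\zeta,
\qquad
A=\sum_{l=0}^{k-1}\zeta^{k-1-l}\sum_{i=0}^{l}\varphi_iY_{l-i}.\tag{7}
$$

The integral is over any circle about the origin of radius greater than $\varrho(z)$. A simple root $\zeta$ contributes $(A/\Phi_\zeta)\zeta^n$, and we call $A/\Phi_\zeta$ its *amplitude*.

2.2. **Starting procedures and absolute monotonicity.** A *starting procedure* for a method of order $p$ consists of an integer $N\ge k$ and real rational functions

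$$
P_0=1,\ P_1,\dots,P_{N-1},\qquad P_n(z)=e^{nz}+O(z^{p+1}).
$$

For $n\ge N$, the function $P_n$ is defined by $\sum_i\varphi_iP_{n-i}=0$. The numerical solution is $u_n=P_n(\Delta tL)u_0$. Since $N$ is fixed, the start does not reduce the order of convergence.

**Definition 2.** A number $r>0$ is *admissible* if there is a starting procedure such that every $u_n$ is defined and (4) holds, for all $m$, all $L$ and all norms satisfying (2), all $u_0$, and all $0<\Delta t\le r\Delta t_{\rm FE}$. The supremum of the admissible numbers is denoted by $R^*$.

The starting procedure may depend on the method and on $r$, but not on the problem or on $\Delta t$. Given $r>0$, put

$$
w=1+\frac zr,\qquad W=I+\frac{\Delta t}{r}L,\qquad D_r=\{z:|z+r|\le r\}.
$$

By (2) and convexity, $\|Wu\|\le\|u\|$ when $\Delta t\le r\Delta t_{\rm FE}$. A rational function $P$ is *absolutely monotonic on $[-r,0]$* if

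$$
P(z)=\sum_{j\ge0}\gamma_jw^j\quad\text{for }|w|\le1,\qquad\gamma_j\ge0.\tag{8}
$$

The following lemma is essentially due to Spijker [17].

**Lemma 1.** *Let $P$ be real and rational with $P(0)=1$. Then (8) holds if and only if $P(\Delta tL)$ is defined and $\|P(\Delta tL)u\|\le\|u\|$ for all $u$, all $L$ and norms satisfying (2), and all $0<\Delta t\le r\Delta t_{\rm FE}$. If (8) holds, the inequality extends to every convex functional satisfying (2), provided $P(\Delta tL)$ is defined.*

*Proof.* For norms, sufficiency of (8) follows from $\sum\gamma_j=1$. For necessity, take $\Delta t=r\Delta t_{\rm FE}$ and let $W$ be the nilpotent shift on $\mathbb R^m$ with the maximum norm. Then $P$ has no pole at $w=0$, and its Taylor coefficients satisfy $\sum_{j<m}|\gamma_j|\le1$ for all $m$. Since $\sum\gamma_j=1$, they are nonnegative.

For a convex functional, let $V$ be the subspace of those $v$ for which $\|tv\|$ is bounded above on $t\in\mathbb R$. The functional is constant on cosets of $V$, and $WV\subset V$. In $\mathbb R^m/V$, the sets $\{u:\|u\|\le c,\ \|-u\|\le c\}$ are closed, convex and symmetric, and contain no line. They are therefore bounded. They are also invariant under $W$, so $W$ is power bounded on the quotient. The series (8) in $W$ converges there, and convexity gives the inequality. ∎

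Thus $r$ is admissible exactly when some starting procedure makes every $P_n$ absolutely monotonic on $[-r,0]$. In that case (4) also holds for convex functionals, whenever the linear systems involved are nonsingular.

2.3. **The concentric disk condition.**

**Definition 3.** A method satisfies *condition $(C_r)$* if $\varphi_0$ has no zero in $D_r$ and, for every $\xi\in(-r,0]$, the number $\varrho(\xi)$ is a root of $\Phi(\cdot,\xi)$ and

$$
\varrho(z)\le\varrho(\xi)\qquad\text{whenever }|z+r|\le\xi+r.\tag{9}
$$

For a strictly zero-stable method, (9) with $\xi=0$ says that $\varrho\le1$ on $D_r$. This is the disk condition used in [9, 10]. Condition $(C_r)$ also requires that, on each smaller concentric disk, the largest root modulus be attained by a nonnegative root at the rightmost point.

**Theorem 1.** *For every regular method, explicit or implicit,*

$$
R^*=\sup\{r>0:(C_r)\text{ holds}\}.
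$$

We prove here that an admissible $r$ satisfies $(C_r)$. The reverse inequality occupies Sections 2.4 and 2.5.

*Proof of necessity.* Apply (7) to $Y_n=P_{N-k+n}$. The polynomial $A$ is nonzero and has degree less than $k$ in $\zeta$, while $\Phi$ is irreducible over $\mathbb C(z)$. Hence, for all but finitely many $z$, all roots are simple and all amplitudes are nonzero. For these $z$,

$$
\limsup_{n\to\infty}|P_n(z)|^{1/n}=\varrho(z).
$$

By (8), $|P_n(z)|\le P_n(\xi)\le1$ whenever $|z+r|\le\xi+r\le r$. Thus $\varrho(z)\le\varrho(\xi)\le1$, provided $z$ and $\xi$ avoid a finite set.

The $\varphi_i$ have no common zero, so $\varrho$ tends to infinity at each zero of $\varphi_0$. There is consequently no such zero in $D_r$, and $\varrho$ is continuous there. This proves (9) without exceptions.

Finally, the rational function $\sum_nP_n(\xi)x^n$ has nonnegative Taylor coefficients. By Pringsheim's theorem, its radius of convergence is a pole if it is finite. Hence $\varrho(\xi)$ is a root for all but finitely many $\xi$, and by continuity for all $\xi$. ∎

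2.4. **Dominant roots.** In this and the next subsection, the method is regular and satisfies $(C_{r_1})$. Let $E$ be the set of $\xi\in(-r_1,0]$ at which there is more than one dominant root. By strict zero-stability, $0\notin E$.

**Lemma 2.** *For $\xi\in(-r_1,0]$, every dominant root is nonzero and simple, and the branch $\zeta(z)$ through it satisfies $\zeta'(\xi)/\zeta(\xi)>0$. The principal root continues analytically along $(-r_1,0]$, where $\lambda=\varrho$ and $\lambda'>0$. The set $E$ has no accumulation point in $(-r_1,0]$.*

*Proof.* If $\varrho(\xi)=0$, then $\varrho$ vanishes on a disk and $\Phi=\varphi_0\zeta^k$, contrary to consistency. The first assertion is clear at $\xi=0$.

Let $\xi<0$ and let $\zeta_0$ be dominant. The curve $\Phi=0$ is smooth at $(\zeta_0,\xi)$, and neither coordinate is locally constant on it. It therefore has a local parametrization

$$
z=\xi+a\tau^j+\cdots,\qquad\zeta=\zeta_0(1+b\tau^l+\cdots),\qquad ab\ne0,\quad\min\{j,l\}=1.
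$$

Letting $\tau\to0$ along rays in (9), we find that

$$
\operatorname{Re}(a\tau^j)<0\quad\Longrightarrow\quad\operatorname{Re}(b\tau^l)\le0.
$$

If $j\ge2$, then $l=1$, and a nonempty open set invariant under rotation by $2\pi/j$ would lie in a half-plane bounded by a line through the origin. This is impossible, so $j=1$ and the root is simple. Now $\tau\mapsto\tau^l$ maps a half-plane into a half-plane. This forces $l=1$ and then $b/a>0$.

Since $\varrho(\xi)$ is a simple root that varies continuously, it is the analytic continuation of $\lambda$.

Suppose that $E$ accumulates at $\xi$. The dominant roots at $\xi$ are simple, so some analytic branch $\zeta\ne\lambda$ satisfies $|\zeta|=\lambda$ at a sequence of real points tending to $\xi$. In particular $\xi\neq0$. By real analyticity, $|\zeta|=\lambda$ on an interval around $\xi$. There $\zeta'/\zeta$ is real, so $\zeta=\omega\lambda$ for a constant $\omega\ne1$ of modulus one. The identity $\Phi(\omega\lambda(z),z)=0$ continues to $z=0$ and contradicts strict zero-stability. ∎

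Fix $r\in(0,r_1)$ with $-r\notin E$. Such $r$ come arbitrarily close to $r_1$, so Theorem 1 will follow once $r$ is shown to be admissible. Until the end of Section 2.5, we regard $\varrho$, $\lambda$ and the $\varphi_i$ as functions of $w=1+z/r$. We write $E_r$ for the image of $E\cap[-r,0]$. It is a finite subset of $(0,1)$.

**Lemma 3.** *There are $T>1$ and $c>0$ such that $\varphi_0\ne0$ on $|w|\le T$, the root $\lambda$ is positive and simple on $[0,T]$ and is the only dominant root on $[0,T]\setminus E_r$, and*

$$
\varrho(te^{i\theta})\le\lambda(t)\,e^{-ct\theta^2}\qquad(0\le t\le T,\ |\theta|\le\pi).\tag{10}
$$

*Proof.* Only (10) needs an argument. Let $t\le1$ and $z=r(te^{i\theta}-1)$. Then

$$
|z+r_1|^2=(r_1-r+rt)^2-2(r_1-r)rt(1-\cos\theta).
$$

Hence $|z+r_1|\le\xi+r_1$ with $\xi=r(t-1)-c_1t\theta^2$, for a constant $c_1>0$. We take $c_1$ so small that $\xi\ge-(r+r_1)/2$. By Lemma 2, the logarithmic derivative of the principal root has a positive lower bound for $-(r+r_1)/2\le z\le0$. Thus $(C_{r_1})$ gives (10) for $t\le1$.

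Near $w=1$ we have $\varrho=|\lambda|$. The function $\log|\lambda(te^{i\theta})|$ is even in $\theta$, and its second $\theta$-derivative at $(t,\theta)=(1,0)$ is at most $-2c$. After decreasing $c$, inequality (10) therefore holds near $(1,0)$. For $\theta$ bounded away from zero, it extends to $t$ slightly greater than one by continuity. ∎

2.5. **Construction of the starting procedure.** Put $\mu(t)=t\lambda'(t)/\lambda(t)$. For small $\theta$, uniformly in $t\in[0,T]$,

$$
\log\frac{\lambda(te^{i\theta})}{\lambda(t)}=i\mu(t)\theta-\tfrac12t\mu'(t)\theta^2+O(t|\theta|^3).\tag{11}
$$

Comparison with (10) gives $\mu'\ge2c$ on $[0,T]$. In particular $\mu$ is strictly increasing and $\mu(t)$ is comparable to $t$.

The next lemma is a local limit argument in the manner of [2, 5]. It has to hold down to the constant coefficient, and to allow for several dominant roots.

**Lemma 4.** *Let $Y_n(w)=\sum_jy_{n,j}w^j$ solve the recurrence, with real polynomials $Y_0,\dots,Y_{k-1}$. Suppose that the amplitude $C(w)$ of $\lambda$ is positive on $[0,T]$, and that $Y_l(t)=\lambda(t)^l$ for $t\in E_r$ and $0\le l<k$. Then, for all sufficiently large $n$,*

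$$
y_{n,j}>0\qquad(0\le j\le n\mu(T)).
$$

*Proof.* Suppose there is a sequence of counterexamples $(n,j)$ with $n\to\infty$. Define $t\in[0,T]$ by $\mu(t)=j/n$. Passing to a subsequence, we may assume that $t\to t_0$, and that either $j$ is constant or $j\to\infty$.

Move the contour in (7) inside the dominant roots at $t_0$. In a complex neighborhood $U$ of $t_0$ this gives

$$
Y_n(w)=C(w)\lambda(w)^n+\sum_\nu C_\nu(w)\zeta_\nu(w)^n+O\big(q^n\lambda(t_0)^n\big),\qquad q<1.\tag{12}
$$

The sum runs over the other dominant roots at $t_0$, and is empty unless $t_0\in E_r$. In that case $Y_n(t_0)=\lambda(t_0)^n$ for all $n$, so $C_\nu(t_0)=0$.

If $j$ is constant, then $t_0=0\notin E_r$. By (12) and Cauchy's estimate,

$$
\frac{y_{n,j}}{n^j\lambda(0)^n}\longrightarrow\frac{C(0)}{j!}\left(\frac{\lambda'(0)}{\lambda(0)}\right)^j>0,
$$

a contradiction.

If $j\to\infty$, then $nt\to\infty$. Hence $\sigma=(nt\mu'(t))^{1/2}\to\infty$, while $\sigma=O(\sqrt n)$. Cauchy's formula gives

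$$
\frac{2\pi\sigma t^j}{\lambda(t)^n}\,y_{n,j}
=\int_{-\pi\sigma}^{\pi\sigma}\frac{Y_n(te^{iv/\sigma})}{\lambda(t)^n}\,e^{-ijv/\sigma}\,dv.\tag{13}
$$

For large $n$, points of the circle outside $U$ occur only if $t_0>0$, and their arguments are then bounded away from zero. By (10) and (7), their contribution is exponentially small. So is the contribution of the remainder in (12).

By (10), the other terms of (12) give an integrand bounded by a constant times $e^{-c'v^2}$, with $c'>0$. For fixed $v$ we have $te^{iv/\sigma}\to t_0$, so the terms containing $C_\nu$ tend to zero. The principal term tends to $C(t_0)e^{-v^2/2}$, by (11) and because $nt/\sigma^3\to0$. By dominated convergence, (13) tends to $\sqrt{2\pi}\,C(t_0)>0$. This is again a contradiction. ∎

The coefficients with $j>n\mu(T)$ may be negative. One resolvent in the starting procedure takes care of them.

*Proof of sufficiency in Theorem 1.* Fix $w_1\in(1,T)$. By Hermite interpolation, choose real polynomials $Y_0,\dots,Y_{k-1}$ such that $Y_l=\lambda^l$ on $E_r$ and

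$$
Y_l=\frac{w_1-w}{w_1-1}\,e^{lz}+O(z^{p+1}).\tag{14}
$$

The amplitude $C$ then equals one on $E_r\cup\{1\}$. Add to $Y_{k-1}$ the polynomial

$$
H(w)=\Gamma\,(w-1)^{2p}\prod_{t\in E_r}(w-t)^2.
$$

This preserves the interpolation conditions. By (7), it adds $H/\prod(\lambda-\zeta)$ to $C$, where the product is over the other roots with multiplicity. The product is positive on $[0,T]$, because $\lambda$ is a simple dominant positive root of a real polynomial. Hence $C>0$ on $[0,T]$ for large $\Gamma$, and Lemma 4 applies.

The functions

$$
Q_n=\frac{w_1-1}{w_1-w}\,Y_n
$$

also solve the recurrence. By (14) and induction, $Q_n=e^{nz}+O(z^{p+1})$ for each $n$. The coefficient of $w^j$ in $Q_n$ is a positive multiple of

$$
S_{n,j}=\sum_{l\le j}y_{n,l}w_1^l.
$$

For large $n$ and $j\le n\mu(T)$, this is positive by Lemma 4.

Let $j>n\mu(T)$. For every $\varepsilon>0$, (7) and (10) give $Y_n=O((\lambda(T)+\varepsilon)^n)$ on $|w|=T$. Cauchy's estimate then yields, uniformly in $j$,

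$$
S_{n,j}=Y_n(w_1)+O\Big((\lambda(T)+\varepsilon)^n(w_1/T)^{n\mu(T)}\Big).
$$

Here $Y_n(w_1)\sim C(w_1)\lambda(w_1)^n$. Since

$$
\log\frac{\lambda(T)}{\lambda(w_1)}=\int_{w_1}^T\frac{\mu(t)}t\,dt<\mu(T)\log\frac T{w_1},
$$

the error term is exponentially smaller than $Y_n(w_1)$ if $\varepsilon$ is small. Thus there is $N_0\ge1$ such that $Q_n$ satisfies (8) for all $n\ge N_0$.

It remains to supply the first values. Let $e_p$ be the Taylor polynomial of degree $p$ of the exponential. All its derivatives are nonnegative at $-1$, so $e_p(z/\ell)$ satisfies (8) for any integer $\ell\ge r$. Set

$$
P_n=e_p(z/\ell)^{\ell n}\quad(n<N_0),\qquad P_n=Q_n\quad(n\ge N_0).
$$

This sequence is generated by a starting procedure with $N=N_0+k$, and all its members satisfy (8). By Lemma 1, $r$ is admissible. ∎

For an explicit method, this starting procedure requires a single linear solve, with the matrix $w_1I-W$.

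2.6. **Consequences and examples.** For a real power series $h(x)=\sum h_jx^j$ we have

$$
h(t)^2-|h(te^{i\theta})|^2=2\sum_{l<j}h_lh_jt^{l+j}\big(1-\cos(j-l)\theta\big).\tag{15}
$$

We use this together with $1-\cos j\theta\le j^2(1-\cos\theta)$.

**Corollary 1.** *For a regular method of order $p$:*

*(a) $R^*>0$, and $\varrho\le1$ on $D_r$ for all $r<R^*$.*

*(b) If the method is explicit with $s$ stages, then $R^*\le s$, with strict inequality when $p\ge2$.*

*(c) If $p\ge3$, then $R^*<\infty$.*

*Proof.* (a) For small $r$ we have $\varrho=|\lambda|$ on $D_r$. Apply (15) to $h(x)=\lambda(x-r)$, for which $h_0,h_1\to1$ as $r\to0$. The right side is at least $2t(1-\cos\theta)(h_0h_1-O(t))$, which is nonnegative for $t\le r$ when $r$ is small. With the maximum principle this gives $(C_r)$. The second assertion is (9) with $\xi=0$.

(b) This is the disk bound of [9]; we include a short proof. The sum of the $n$th powers of the roots is a polynomial in $z$ of degree at most $sn$. For $r<R^*$ it is bounded by $k$ on $D_r$, and hence by $k(1+z/r)^{sn}$ for $z>0$. Therefore $\lambda(z)\le(1+z/r)^s$ on an interval $0<z<z_0$ independent of $r$. Let $r\to R^*$ and compare Taylor expansions.

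(c) If $(C_r)$ holds for all $r$, then $|\lambda(z)|\le\lambda(\operatorname{Re}z)$ for small $z$ with $\operatorname{Re}z\le0$. Since $\lambda$ is algebraic, $\log\lambda(z)=z+a(-z)^j+\cdots$ with real $a\ne0$ and $j\ge4$. Taking $z=-\varepsilon e^{i\theta}$ and letting $\varepsilon\to0$ gives

$$
a(\cos j\theta-\cos^j\theta)\le0\qquad(|\theta|\le\pi/2).
$$

But the expression in parentheses is negative at $\theta=\pi/j$ and positive at $\theta=2\pi/j$. ∎

Part (a) covers, for instance, all Adams–Bashforth methods. From four steps on, these have no positive step size coefficient even for boundedness on nonlinear problems [18]. Part (c) is sharp, as the next example shows.

**Example 1.** The two-stage, second order, L-stable singly diagonally implicit Runge–Kutta method with diagonal entry $\gamma=1+1/\sqrt2$ has the stability function

$$
\psi(z)=\frac{ay+b}{y^2},\qquad y=1-\gamma z,\quad a=\sqrt2,\quad b=1-\sqrt2.
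$$

Because $b<0$, its high derivatives are negative and $R=0$. Write $y=X+iY$, so that $\operatorname{Re}z\le0$ means $X\ge1$. In this range $aX+b>0$ and $aX+2b>0$, so $\psi$ is positive and increasing on $(-\infty,0]$. Also $aX\le\sqrt2(aX+b)$, and therefore

$$
|\psi(z)|^2=\frac{(aX+b)^2+a^2Y^2}{(X^2+Y^2)^2}
\le\frac{(aX+b)^2(1+2Y^2/X^2)}{(X^2+Y^2)^2}\le\psi(\operatorname{Re}z)^2.
$$

Thus $(C_r)$ holds for every $r$, and $R^*=\infty$. This does not contradict [4], since the starting procedure depends on $r$.

**Example 2.** The classical fourth order Runge–Kutta method has $\psi=e_4$ and $R=1$. Let $r=1.3926\ldots$ be the real root of $r^3-2r^2+3r-3$. The coefficients of $h(x)=\psi(x-r)$ are, to four decimals,

$$
(h_0,\dots,h_4)=(0.2837,\ 0.1269,\ 0.2885,\ -0.0654,\ 0.0417),
$$

and $h_1+h_3r^2=0$ exactly. Put $a_j=h_jt^j$ with $0\le t\le r$. Using $1-\cos3\theta=(1-\cos\theta)+2\cos\theta\,(1-\cos2\theta)$, we see that half of (15) is at least

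$$
(a_0+a_2+a_4)(a_1+a_3)(1-\cos\theta)+\big(a_0a_2+a_1a_3-2|a_0a_3+a_1a_4|\big)(1-\cos2\theta).
$$

Here $a_1+a_3\ge0$, and the coefficient of $1-\cos2\theta$ is at least $(0.081-0.017-0.052)t^2$. Hence $(C_r)$ holds. Moreover $\psi(-2r)=1$ and, by convexity, $\psi>1$ to the left of $-2r$. So $R^*=1.3926\ldots$, the radius of the largest disk $D_r$ in the stability region.

## 3. Methods with nearly optimal threshold factors

3.1. **A family of methods.** Several of the optimal methods displayed in [10, Section 2.5] involve $L$ only through $W^s$. We use methods of the same shape, but allow coefficients of either sign:

$$
\sum_i\alpha_iu_{n-i}=W^s\sum_i\beta_iu_{n-\delta-i}.\tag{16}
$$

Either $\delta=1$ and $s\ge1$, which gives an explicit $s$-stage method, or $\delta=0$ and $s=1$, which gives an arbitrary linear multistep method.

Let $\alpha(x)=\sum\alpha_ix^i$ and $\beta(x)=\sum\beta_ix^i$ be coprime, with $\alpha(0)\neq0$, and set

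$$
g=\beta/\alpha,\qquad f=x^\delta g.
$$

The method has $k=\max\{\deg\alpha,\ \delta+\deg\beta\}$ steps. In the variable $x=1/\zeta$, its characteristic equation is $\alpha(x)=w^sx^\delta\beta(x)$. It has order $p$ if

$$
g(x)=G(x)+O\big((x-1)^{p+1}\big),\qquad G(x)=x^{-\delta}\Big(1-\frac{\log x}r\Big)^{-s}.\tag{17}
$$

**Lemma 5.** *Let $g$ satisfy (17) and be analytic on $|x|\le x_0$, except for a pole at $x_0>1$. If $s>1$, assume that all zeros of $\alpha$ are simple. If*

$$
|g(x)|<g(|x|)\qquad\text{for }1\le|x|<x_0,\ x\notin(0,\infty),\tag{18}
$$

*then method (16) is regular and has $R^*\ge r$.*

*Proof.* The function $f$ also satisfies (18). By the maximum principle it increases strictly from $1$ to $\infty$ on $[1,x_0)$. Given $t\in(0,1]$, let $x_t\in[1,x_0)$ solve $f(x_t)=t^{-s}$.

If $|w|\le t$ and $|x|<x_t$, then $|w^sf(x)|<1$, so $x$ does not solve the characteristic equation. The case $x=0$ shows that $\varphi_0\neq0$. All roots $\zeta$ therefore have modulus at most $1/x_t$, and $1/x_t$ is a root for $w=t$. This is $(C_r)$.

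For $w=1$, the only solution with $|x|\le1$ is $x=1$. It is simple because $f'(1)=s/r$. Hence the method is strictly zero-stable.

For $s=1$ regularity follows. For $s>1$, the polynomial $\alpha-w^sx\beta$ is primitive as a polynomial in $w$, and is irreducible by Eisenstein's criterion at the prime $x-x_0$. A singular point would require $w=0$ and $\alpha=\alpha'=0$, which is excluded. Theorem 1 now applies. ∎

We need a quantitative form of (18). Let $\Omega$ be a closed disk or annulus centered at the origin, and let $h$ be a real rational function without poles in $\Omega$. We say that $h$ *has a margin* on $\Omega$ if $h>0$ on $\Omega\cap[0,\infty)$ and, for some $c>0$,

$$
h(t)-|h(te^{i\theta})|\ge c\,t\theta^2\qquad(t\in\Omega\cap[0,\infty),\ |\theta|\le\pi).
$$

It is equivalent to require such a bound for $h(t)^2-|h(te^{i\theta})|^2$. Adding a function whose Taylor series has nonnegative coefficients and converges on $\Omega$ preserves a margin.

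**Lemma 6.** *Let $h$ have a margin on $\Omega$. There is $\varepsilon>0$ with the following property. If $\Omega'\subset\Omega$ is a concentric closed disk or annulus, and $e$ is a real rational function with $|e|,|e'|,|e''|\le\varepsilon$ on $\Omega'$, then $h+e$ has a margin on $\Omega'$.*

*Proof.* On the circle $x=te^{i\theta}$, the function $|h+e|^2-|h|^2$ is even in $\theta$. Since $\partial_\theta=ix\,d/dx$, its second $\theta$-derivative is $O(\varepsilon t)$, with a constant depending only on $h$ and $\Omega$. It thus differs from its value at $\theta=0$ by $O(\varepsilon t\theta^2)$. Positivity on $\Omega'\cap[0,\infty)$ is clear for small $\varepsilon$. ∎

3.2. **Methods with few steps.**

**Theorem 2.** *Let $p\ge2$.*

*(a) For every $s\ge1$ and $0<r<s$, there is a regular explicit $s$-stage method of order $p$ with at most $p+1$ steps and $R^*\ge r$.*

*(b) For every $r>0$, there is a regular implicit linear multistep method of order $p$ with at most $p$ steps and $R^*\ge r$.*

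By Corollary 1, the ranges of $r$ cannot be enlarged to include $r=s$ in (a), or $r=\infty$ in (b) when $p\ge3$. For $s=1$, the step number in (a) is only one more than the first Dahlquist barrier requires.

*Proof.* In (a) take $\delta=1$ and assume, as we may, that $r\ge s/2$. In (b) take $\delta=0$ and $s=1$. We first match $G$ to second order by a function with a margin. We then correct the higher derivatives by a perturbation small enough for Lemma 6.

*Second order.* For $B(x)=(b_0+b_1x)/(1-qx)$ with real coefficients, direct calculation gives

$$
B(t)^2-|B(te^{i\theta})|^2=\frac{2t(1-\cos\theta)(b_1+qb_0)(b_0+qb_1t^2)}{(1-qt)^2\,|1-qte^{i\theta}|^2}.\tag{19}
$$

Put

$$
\kappa_1=s/r-\delta>0,\qquad\kappa_2=s/r^2,\qquad\Sigma=\kappa_2+\kappa_1^2+\kappa_1.
$$

Then $G(1)=1$, $G'(1)=\kappa_1$ and $G''(1)=\Sigma-2\kappa_1$. These three values are matched by $B$ if

$$
q=1-\frac{2\kappa_1}{\Sigma},\qquad b_0=1-\kappa_1(1-q),\qquad b_1=\kappa_1(1-q)-q.
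$$

We have $|q|<1$ and

$$
b_1+qb_0=\kappa_1(1-q)^2,\qquad b_0+qb_1=\frac{2\kappa_2(1-q)}\Sigma,\qquad b_0=\frac{\kappa_2+\kappa_1-\kappa_1^2}{\Sigma}.
$$

The first two quantities are positive. So is the third, since $\kappa_1\le1$ in case (a) and $\kappa_2=\kappa_1^2$ in case (b). Thus $B(t)>0$ and $b_0+qb_1t^2>0$ on $[0,1]$. By (19), $B$ has a margin on a disk of radius greater than one.

*Higher order.* For small $\eta>0$, we seek

$$
g(x)=\widetilde B(x)+\sum_{l=1}^{p-1}\frac{c_l\,\eta^4}{1+l\eta-x},\qquad c_1=1.\tag{20}
$$

Here $\widetilde B$ is a fractional linear function near $B$, parametrized by $\widetilde B(1)$, $\widetilde B'(1)$ and $\widetilde B''(1)$. Condition (17) is equivalent to

$$
\widetilde B^{(j)}(1)+\eta^{3-j}j!\sum_lc_l\,l^{-j-1}=G^{(j)}(1)\qquad(0\le j\le2),
$$

$$
j!\sum_lc_l\,l^{-j-1}=\eta^{j-3}\big(G^{(j)}(1)-\widetilde B^{(j)}(1)\big)\qquad(3\le j\le p).
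$$

These equations are smooth at $\eta=0$. There the first group gives $\widetilde B=B$. The second group, which is empty for $p=2$, becomes a nonsingular Vandermonde system for $c_2,\dots,c_{p-1}$. The Jacobian is block triangular and invertible. By the implicit function theorem there is a solution for small $\eta$, with bounded $c_l$ and with $\widetilde B=B+O(\eta)$.

Let $x_0=1+\eta$. For $|x|\le x_0$ and $l\ge2$ we have $|1+l\eta-x|\ge\eta$. The terms with $l\ge2$ in (20), together with their first two derivatives, are therefore $O(\eta)$ on this disk. By Lemma 6,

$$
g(x)=h(x)+\frac{\eta^4}{x_0-x},\tag{21}
$$

where $h$ has a margin on $|x|\le x_0$ if $\eta$ is small. The last term has positive Taylor coefficients, so (18) holds. All finite poles of $g$ are simple, and its numerator and denominator have degree at most $p$. Lemma 5 completes the proof. ∎

**Example 3.** The second order two-step method

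$$
6590u_n-12580u_{n-1}+5990u_{n-2}=\Delta tL\,(3191u_n+508u_{n-1}-3099u_{n-2})
$$

has $R^*\ge10$. Indeed, for $r=10$ it has the form (16) with $\delta=0$ and

$$
g(x)=\frac{3191+508x-3099x^2}{50(7+5x)(11-10x)}
=\frac1{62500}\left(\frac{362613+387375x}{7+5x}+\frac1{11-10x}\right).
$$

By (19), the first fraction on the right has a margin on $|x|\le1.1$, because $362613>\frac57\cdot387375\cdot1.1^2$. Lemma 5 applies.

3.3. **Arbitrary starting values.** We turn to property (5). We use the following theorem of De Angelis [5], in the form stated in [3, Theorem A].

*Let $g(x)=g_0+\dots+g_Jx^J$ be a real polynomial with $g_0,g_1,g_{J-1},g_J>0$, and suppose that $|g(x)|<g(|x|)$ for all $x\in\mathbb C\setminus[0,\infty)$. Then all coefficients of $g^M$ are positive for every sufficiently large $M$.*

**Theorem 3.** *Let $p\ge2$. For every $s\ge1$ and $0<r<s$ there is an explicit $s$-stage method, and for every $r>0$ there is an implicit linear multistep method, with the following properties. The method is strictly zero-stable and has order $p$. There is an integer $K$, depending only on the method, such that every solution of its recurrence satisfies (5), for all $L$ and all convex functionals obeying (2), and all $0<\Delta t\le r\Delta t_{\rm FE}$.*

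*Proof.* We construct a polynomial that satisfies (17) and the hypotheses of De Angelis' theorem. Take $\delta$, $s$ and $r$ as in the proof of Theorem 2.

The function (21) has a margin on a disk $|x|\le\rho$ with $1<\rho<x_0$. Its Taylor polynomials at the origin converge on this disk, with all derivatives. Take one of high degree, and correct it by a small polynomial of degree at most $p$ so that (17) holds. By Lemma 6, we obtain a polynomial $h$ that satisfies (17) and has a margin on $|x|\le\rho$.

Fix $d\ge\max\{p,\deg h\}$ and $\rho_1\in(1,\rho)$. For $J>d+1$, let $\pi_J$ be the Taylor polynomial of degree $p$, at $x=1$, of $\rho_1^{-J}(x^{J-1}+x^J)$. Its coefficients are $O(J^p\rho_1^{-J})$. The polynomial

$$
g=(h-\pi_J)+\rho_1^{-J}(x^{J-1}+x^J)
$$

satisfies (17). For large $J$, Lemma 6 shows that $h-\pi_J$ has a margin on $|x|\le\rho$, and hence so does $g$. In particular $g_0>0$, and letting $t\to0$ in (15) gives $g_1>0$. Clearly $g_{J-1},g_J>0$.

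For $t\ge\rho$ put $X=\rho_1^{-J}t^{J-d-1}$, so that $X\ge\rho^{-d-1}(\rho/\rho_1)^J$. In (15), separate the term with indices $(J-1,J)$ from the others. This gives

$$
g(t)^2-|g(te^{i\theta})|^2\ge2t^{2d+1}(1-\cos\theta)\big(X^2-CJ^2(1+X)\big),
$$

with $C$ independent of $J$ and $t$. Similarly $g(t)\ge t^d(X-C)$. Since $X$ grows exponentially with $J$, uniformly in $t\ge\rho$, we obtain $|g(x)|<g(|x|)$ for all $x\notin[0,\infty)$ when $J$ is large.

Fix such a $J$, and choose $M$ so that $g^M=\sum\gamma_ix^i$ has positive coefficients. Their sum is $g(1)^M=1$. The method

$$
u_n=W^s\sum_{i=0}^Jg_iu_{n-\delta-i}\qquad(n\ge k=J+\delta)\tag{22}
$$

has order $p$, and it is strictly zero-stable by the argument in Lemma 5. Applying (22) $M$ times gives

$$
u_n=W^{sM}\sum_{i=0}^{MJ}\gamma_iu_{n-M\delta-i}\qquad(n\ge K=Mk).\tag{23}
$$

Hence $\|u_n\|\le\sum_i\gamma_i\|u_{n-M\delta-i}\|$. For $\delta=1$ this implies (5). For $\delta=0$, move $\gamma_0\|u_n\|$ to the left and divide by $1-\gamma_0>0$. ∎

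In the implicit case $0<g_0<1$, so (22) is uniquely solvable whenever (2) holds in a norm.

In the explicit case, (23) is a general linear method with threshold factor at least $r$ in the sense of [10]. The optimization in [10] would count $sM$ stages for it. Along solutions of (22), it holds at a cost of $s$ applications of $L$ per step. This is why the optimal values in [10] do not constrain (5).

3.4. **Modification of a given multistep method.** Corollary 1(a) bounds $R^*$ by the radius of the largest disk $D_r$ on which $\varrho\le1$. For linear multistep methods, a small modification nearly attains this bound.

**Theorem 4.** *Let a regular linear multistep method of order $p\ge2$ satisfy $\varrho\le1$ on $D_{r_1}$, and let $0<r<r_1$. Write its characteristic equation as $\alpha(x)-w\beta(x)=0$, with $w=1+z/r$ and $\alpha(1)>0$. For every $x_0>1$ close enough to $1$, and then every sufficiently small $\varepsilon>0$, the linear multistep method with characteristic equation*

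$$
(x_0-x)\big(\alpha(x)-w\beta(x)\big)=\varepsilon\,w\,x\,(x-1)^{p+1}
$$

*is regular, has order $p$, and has $R^*\ge r$. It is explicit if the original method is.*

*Proof.* Let $g=\beta/\alpha$, and let $z(x)=r(1/g(x)-1)$ be the value of $z$ for which $1/x$ is a characteristic root. For $|x|<1$ it lies outside $D_{r_1}$, possibly at infinity. Hence $|z|^2+2r_1\operatorname{Re}z\ge0$ for $|x|\le1$, and therefore

$$
|g(x)|^{-2}=\Big|1+\frac{z(x)}r\Big|^2\ge1+\Big(\frac1{r^2}-\frac1{rr_1}\Big)|z(x)|^2.
$$

In particular $g$ has no pole in $|x|\le1$. By strict zero-stability, the only zero of $z(x)$ on the unit circle is a simple zero at $x=1$. Thus $1-|g(e^{i\theta})|^2\ge c\theta^2$ for some $c>0$.

As in the last paragraph of the proof of Lemma 3, $g$ has a margin on the annulus $1\le|x|\le x_0$ when $x_0$ is close to $1$. We may also assume that $\alpha\ne0$ on $|x|\le x_0$. The modified method corresponds to

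$$
g_\varepsilon=g+\frac{\varepsilon x(x-1)^{p+1}}{\alpha(x)(x_0-x)}=g+\varepsilon e+\frac{\varepsilon a}{x_0-x},
$$

where $a>0$ and $e$ is a fixed rational function without poles in $|x|\le x_0$. By Lemma 6, $g+\varepsilon e$ has a margin on the annulus for small $\varepsilon$. So $g_\varepsilon$ satisfies (17) and (18). Its numerator is coprime to $(x_0-x)\alpha$ for small $\varepsilon>0$, and Lemma 5 applies. Finally $g_\varepsilon(0)=g(0)$, and the method is explicit exactly when this value is zero. ∎

## 4. Conclusion

For regular general linear methods on linear autonomous problems, the threshold for monotonicity with a starting procedure is determined by the characteristic roots alone. Its supremum does not decrease with the order. It equals the number of stages for explicit methods, and is infinite for implicit linear multistep methods. The same timesteps are attainable from arbitrary starting values if more steps are allowed and monotonicity is measured over a longer window.

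Linearity is essential. For linear multistep methods on nonlinear problems, even boundedness with step size coefficient $r$ requires the Taylor coefficients of $f$ itself to be nonnegative [18, Theorem 2.2]. At order two or more, $f''(1)=(2-r)/r^2$, so this forces $r\le2$. On linear autonomous problems, (23) shows that positivity of a power of $f$ is enough.

The proofs give no explicit bounds on the length $N$ of the starting procedure or on the window $K$, and both may be large. The methods of Theorem 2 have parasitic roots close to one, and we make no claim about their error constants or practical efficiency. It remains open to find the best timestep for prescribed $N$ or $K$, and to characterize (5) for a given method as Theorem 1 characterizes (4).
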